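\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}

\title{Ordinal Neural Collapse in Cumulative Link Models:\\
A Short Proof by Exchanging Two Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal Neural Collapse (ONC) is the counterpart of Neural Collapse for prediction with ordered labels. Ma, Obuchi, and Tanaka proved that it occurs in the Unconstrained Feature Model whenever the inverse link has a log-concave derivative: (ONC1) the optimal features of each class coincide; (ONC2) they are multiples of the classifier; (ONC3) their latent variables follow the order of the labels. We give a short, self-contained proof under the same hypotheses, including the strict form of ONC3. Exchanging two adjacent intervals shows, directly from the definition of log-concavity, that the slope of the loss is monotone in both thresholds. One comparison between two datapoints then gives the theorem. The proof needs no Pr\'ekopa theorem, implicit differentiation, second derivatives, or subgradients, and it applies to every stationary point. The same two steps establish the phase boundary of the model without the continuity and monotonicity assumptions under which it was first derived.
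\end{abstract}

\section{Introduction}
Late in the training of a deep classifier, the last-layer features of each class tend to concentrate at one point, and these points form a regular configuration. This is the \textbf{Neural Collapse (NC)} of \citet{papyan2020}. Much of its theory is set in the \textbf{Unconstrained Feature Model (UFM)}, where the features are optimized directly \citep{mixon2022,fang2021,zhu2021}.

\citet{ma2025} brought this theory to \textbf{Ordinal Regression (OR)} with the Cumulative Link Model (CLM). Their main result, Theorem~4.2 of that paper, says that the global minimizers of the regularized UFM display Ordinal Neural Collapse (ONC):
\begin{description}
\item[(ONC1)] \textit{Datapoints with the same label have the same feature.}
\item[(ONC2)] \textit{Every feature lies in the span of the classifier.}
\item[(ONC3)] \textit{The latent variable is a nondecreasing function of the label.}
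\end{description}

Their proof has a separate argument for each property. For ONC1, the loss is shown to be convex by Pr\'ekopa's theorem on marginals \citep{prekopa1973}, and each feature is identified as the unique solution of a convex problem. For ONC2, the feature is decomposed orthogonally. For ONC3, the solution is differentiated implicitly with respect to the thresholds, and the signs of two mixed second derivatives are determined. That computation involves the second derivative of the inverse link, which need not exist, so a further argument with subgradients is added. The zero classifier is handled on its own.

We replace all of this with two steps. The first is an inequality obtained by letting two adjacent intervals trade places (Theorem~\ref{thm:slope}). The second subtracts the first-order conditions of two datapoints, and shows that $y\le y'$ implies $z\le z'$ for their labels and latent variables (Theorem~\ref{thm:ONC}). Since equal labels are allowed, within-class collapse is a special case of the ordering. Smooth and nonsmooth links are treated by the same lines.

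As a by-product, we prove that the model has exactly the two phases predicted by \citet{ma2025}, a point which they list as unproved, and we recover their zero-regularization limit (Theorem~\ref{thm:EOS}).

\section{Related work}
\noindent\textbf{UFM and ONC.}
The model, the ONC theorem, and the formulas for the phase boundary and the zero-regularization limit are due to \citet{ma2025}. Theirs is the only earlier proof of the theorem that we know. \citet{son2026} use the ONC geometry as a prior for visual navigation, without revisiting the theory. In classification, \citet{zhu2021} exclude spurious critical points of the UFM by exhibiting descent directions, and our test of the origin in Theorem~\ref{thm:EOS} is of that kind.

\medskip
\noindent\textbf{Log-concavity.}
Convexity of the CLM loss goes back to \citet{pratt1981} and \citet{burridge1981}. The statement of Theorem~\ref{thm:slope} is also known. For a distribution function $g$ with log-concave density, it expresses the concavity of $g'\circ g^{-1}$ \citep{bobkov1996}. Its infinitesimal form is the pair of mixed-derivative inequalities in Appendix~B of \citet{ma2025}. They obtain these from the monotonicity of $g''/g'$, following \citet{bagnoli2005} among others, and observe that convexity of the loss can be recovered from them.

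Our derivation does not differentiate $g'$. It starts from the classical four-point form of log-concavity \citep{karlin1968,saumard2014}. Integrating that inequality over a half-line is the textbook proof that a log-concave density has increasing failure rate \citep{barlow1975}. We integrate it over two adjacent intervals and use the fact that their translates fit together again.

\medskip
\noindent\textbf{Comparison of optimizers.}
Ordering the solutions of two problems without differentiating a solution map is the method of monotone comparative statics \citep{topkis1978}. Our second step is an elementary instance. None of the results cited in this section is assumed below.

\section{Formulation}\label{sec:formulation}
We work in the setting of \citet{ma2025}.

\paragraph{OR.}
The labels are $1<2<\cdots<Q$. Class $q$ has $n_q\ge1$ datapoints, and we put $N=\sum_q n_q$ and $\alpha_q=n_q/N$.

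\paragraph{CLM.}
Fix thresholds $-\infty\le b_0<b_1<\cdots<b_Q\le\infty$ and a strictly monotone, differentiable inverse link $g:\R\to(0,1)$. Throughout, $p=g'$ is log-concave. This means that $p\ge0$ and
\begin{equation}\label{eq:lc}
p\bigl(\theta x+(1-\theta)y\bigr)\ge p(x)^{\theta}p(y)^{1-\theta}
\qquad(x\ne y,\ 0<\theta<1).
\end{equation}
It is strictly log-concave if \eqref{eq:lc} is always strict. As $g$ is constant on no half-line, every real number lies between two points where $p>0$. Hence $p>0$ everywhere, and $p$ is continuous because $\log p$ is finite and concave.

Let $g(\pm\infty)$ denote the limits of $g$, and set $p(\pm\infty)=0$. For $-\infty\le a<b\le\infty$, define
\[
\mu(a,b)=g(b)-g(a)=\int_a^b p(u)\,du\in(0,1],
\qquad
S(a,b)=\frac{p(b)-p(a)}{\mu(a,b)}.
\]
The loss of a latent variable $z$ in class $q$ and its slope are
\begin{equation}\label{eq:loss}
L_q(z)=-\log\mu(b_{q-1}-z,\,b_q-z),
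\qquad
L_q'(z)=S(b_{q-1}-z,\,b_q-z).
\end{equation}
The second formula is valid for infinite thresholds too, since $g(\pm\infty-z)$ does not depend on $z$.

\paragraph{UFM for CLM-based OR.}
The variables are a classifier $\bm w\in\R^d$ and features $H=(\bm h_{q,i})$, one vector of $\R^d$ for each datapoint. Given $\lambda_w,\lambda_h>0$, the objective is
\begin{equation}\label{eq:F}
F(\bm w,H)=\frac{\lambda_w}{2}\|\bm w\|^2
+\frac1N\sum_{q=1}^Q\sum_{i=1}^{n_q}
\Bigl(L_q(\bm w^\top\bm h_{q,i})+\frac{\lambda_h}{2}\|\bm h_{q,i}\|^2\Bigr).
\end{equation}
It is differentiable, and it is coercive because $L_q\ge0$. Global minimizers therefore exist and are stationary points.

\section{Theoretical results}
We begin with the only consequence of log-concavity that ONC requires. The idea is that the intervals $(a,b)$ and $(b,c)$ still fill $(a,c)$ after they have traded places.

\begin{theorem}\label{thm:slope}
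The function $S$ is nonincreasing in each argument:
\[
S(a,b)\ge S(a,c)\ge S(b,c)\qquad(-\infty\le a<b<c\le\infty).
\]
Both inequalities are strict if $p$ is strictly log-concave.
\end{theorem}

\begin{proof}
For real $x<b<y$, write $b=\theta x+(1-\theta)y$. Multiplying \eqref{eq:lc} for $\theta$ by \eqref{eq:lc} for $1-\theta$ gives
\begin{equation}\label{eq:four}
p(x)\,p(y)\le p(b)\,p(x+y-b).
\end{equation}
Let $a,c$ be finite and $m=a+c-b$. Integrate \eqref{eq:four} over $y\in(b,c)$ with $x=a$, and over $x\in(a,b)$ with $y=c$:
\begin{equation}\label{eq:halves}
p(a)\,\mu(b,c)\le p(b)\,\mu(a,m),
\qquad
p(c)\,\mu(a,b)\le p(b)\,\mu(m,c).
\end{equation}
The sum of these is
\begin{equation}\label{eq:three}
p(a)\,\mu(b,c)+p(c)\,\mu(a,b)\le p(b)\,\mu(a,c).
\end{equation}
If just one of $a,c$ is finite, its inequality in \eqref{eq:halves}, with $m=\pm\infty$, is already \eqref{eq:three}. If neither is finite, the left side of \eqref{eq:three} is zero and the right side is positive.

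Since $\mu(a,c)=\mu(a,b)+\mu(b,c)$, inequality \eqref{eq:three} rearranges to $S(b,c)\le S(a,b)$. Moreover, $S(a,c)$ is the average of $S(a,b)$ and $S(b,c)$ with the positive weights $\mu(a,b)$ and $\mu(b,c)$, so it lies between them. For strictly log-concave $p$, inequality \eqref{eq:four} is strict, and so is each inequality derived from it.
\end{proof}

The next statement contains Theorem~4.2 of \citet{ma2025}.

\begin{theorem}[ONC]\label{thm:ONC}
In the setting of Section~\ref{sec:formulation}, let $(\bm w^*,H^*)$ be a global minimizer of $F$, or more generally any point at which $\nabla_HF=0$. Then:
\begin{description}
\item[(ONC1)] For each $q$, the features $\bm h^*_{q,1},\dots,\bm h^*_{q,n_q}$ have a common value $\bm h_q^*$.
\item[(ONC2)] Each $\bm h_q^*$ is a scalar multiple of $\bm w^*$.
\item[(ONC3)] The numbers $z_q^*=(\bm w^*)^\top\bm h_q^*$ satisfy $z_1^*\le\cdots\le z_Q^*$. When $p$ is strictly log-concave and $\bm w^*\ne\bm0$, they satisfy $z_1^*<\cdots<z_Q^*$.
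\end{description}
\end{theorem}

\begin{proof}
Put $z_{q,i}=(\bm w^*)^\top\bm h^*_{q,i}$. The condition $\nabla_HF=0$ reads
\begin{equation}\label{eq:stat}
\lambda_h\bm h^*_{q,i}=-L_q'(z_{q,i})\,\bm w^*,
\qquad\text{whence}\qquad
\lambda_h z_{q,i}=-\|\bm w^*\|^2L_q'(z_{q,i}).
\end{equation}
Take $z=z_{q,i}$ and $z'=z_{r,j}$ with $q\le r$, and suppose that $z\ge z'$. Then $b_q-z\le b_r-z'$ and $b_{q-1}-z\le b_{r-1}-z'$. Raising the second argument of $S$ and then the first, we get $L_q'(z)\ge L_r'(z')$ from Theorem~\ref{thm:slope}. Therefore
\begin{equation}\label{eq:compare}
0\le\lambda_h(z-z')=-\|\bm w^*\|^2\bigl(L_q'(z)-L_r'(z')\bigr)\le0,
\end{equation}
and $z=z'$. We have shown that $z_{q,i}\le z_{r,j}$ whenever $q\le r$.

For $q=r$ this says that $z_{q,i}$ does not depend on $i$, so \eqref{eq:stat} gives ONC1 and ONC2. For $q<r$ it is the ordering in ONC3. Finally, let $q<r$, let $p$ be strictly log-concave, and let $\bm w^*\ne\bm0$. The supposition $z\ge z'$ now gives $b_q-z<b_r-z'$, which makes the last inequality in \eqref{eq:compare} strict. This is absurd, so $z<z'$.
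\end{proof}

This completes the proof of the main theorem. We turn to the quantitative description in Theorem~4.3 of \citet{ma2025}, which is built on what they call the Equations Of State (EOS). Write $w^*=\|\bm w^*\|$ and
\[
C=\sum_{q=1}^Q\alpha_qL_q'(0)^2
=\sum_{q=1}^Q\alpha_q\left(\frac{p(b_q)-p(b_{q-1})}{g(b_q)-g(b_{q-1})}\right)^2.
\]
We make no assumption on how $w^*$ depends on $\lambda_h$ and $\lambda_w$.

\begin{theorem}[EOS, phase boundary, and vanishing regularization]\label{thm:EOS}
Let $(\bm w^*,H^*)$ be any global minimizer of $F$.
\begin{enumerate}
\item[(a)] If $w^*>0$, then
\begin{equation}\label{eq:EOS}
L_q'(z_q^*)+\frac{\lambda_hz_q^*}{(w^*)^2}=0\quad(1\le q\le Q),
\qquad
\lambda_w(w^*)^4=\lambda_h\sum_{q=1}^Q\alpha_q(z_q^*)^2.
\end{equation}
In particular, some $z_q^*$ is nonzero.
\item[(b)] If $\lambda_h\lambda_w<C$, then $w^*>0$. If $\lambda_h\lambda_w\ge C$, then the origin is a global minimizer, and it is the only one provided that $\lambda_h\lambda_w>C$ or that $p$ is strictly log-concave.
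\item[(c)] If $b_{q-1}$ and $b_q$ are finite, then $z_q^*\to\zeta_q$ as $\lambda_h\lambda_w\to0$, where $\zeta_q$ is the solution nearest to zero of
\begin{equation}\label{eq:local}
p(b_q-z)=p(b_{q-1}-z).
\end{equation}
For strictly log-concave $p$ there is no other solution. If all thresholds are finite, then
\[
(\lambda_w/\lambda_h)^{1/4}\,w^*\longrightarrow\Bigl(\sum_q\alpha_q\zeta_q^2\Bigr)^{1/4},
\]
and this limit is positive exactly when $C>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:loss} and Theorem~\ref{thm:slope}, each $L_q'$ is continuous and nondecreasing. It is strictly increasing if $p$ is strictly log-concave, except when $(b_{q-1},b_q)=\R$, in which case it vanishes identically.

(a) The first equation is \eqref{eq:stat}. Stationarity in $\bm w$ says that $\lambda_w\bm w^*+\sum_q\alpha_qL_q'(z_q^*)\bm h_q^*=\bm0$. Substituting $\bm h_q^*$ from \eqref{eq:stat} and using $\bm w^*\ne\bm0$, we find
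\begin{equation}\label{eq:balance}
\sum_q\alpha_qL_q'(z_q^*)^2=\lambda_h\lambda_w.
\end{equation}
The first equation of \eqref{eq:EOS} turns this into the second.

(b) Suppose that $w^*>0$. By \eqref{eq:EOS}, the numbers $z_q^*$ and $L_q'(z_q^*)$ have opposite signs or both vanish. Monotonicity of $L_q'$ then gives $|L_q'(z_q^*)|\le|L_q'(0)|$, and \eqref{eq:balance} gives $\lambda_h\lambda_w\le C$. For strictly log-concave $p$, a class with $z_q^*\ne0$ makes this inequality strict. Since $w^*=0$ forces $H^*=0$ by \eqref{eq:stat}, the origin is the only minimizer in the two cases claimed. If $\lambda_h\lambda_w=C$, the inequality $F(\bm w,H)\ge F(\bm0,0)$ thus holds for every larger value of $\lambda_w$, and it passes to the limit.

For the other phase, take a unit vector $\bm e$ and set $\bm w=t\bm e$ and $\bm h_{q,i}=-tL_q'(0)\bm e/\lambda_h$. Expanding each $L_q$ to first order at zero gives
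\begin{equation}\label{eq:test}
F(\bm w,H)-F(\bm0,0)=\frac{t^2}{2\lambda_h}(\lambda_h\lambda_w-C)+o(t^2)
\qquad(t\to0).
\end{equation}
If $\lambda_h\lambda_w<C$, the origin is not a minimizer, and so $w^*>0$.

(c) We always have $\sum_q\alpha_qL_q'(z_q^*)^2\le\lambda_h\lambda_w$. This is \eqref{eq:balance} when $w^*>0$, and it follows from (b) when $w^*=0$, as the sum is then $C$. Hence $L_q'(z_q^*)\to0$ for every $q$.

Let $b_{q-1}$ and $b_q$ be finite. Then $L_q(z)\to\infty$ as $|z|\to\infty$, so $L_q'$ has a zero. Its zeros are the solutions of \eqref{eq:local}. They form a closed interval, which is a single point in the strict case, so $\zeta_q$ is well defined. If $z_q^*>0$, then $L_q'(z_q^*)<0$ by \eqref{eq:stat}, and thus $z_q^*<\zeta_q$. Likewise $z_q^*<0$ implies $z_q^*>\zeta_q$. Consequently $|z_q^*|\le|\zeta_q|$. Every limit point of $z_q^*$ is a zero of $L_q'$ obeying this bound, and therefore equals $\zeta_q$.

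The limit for $w^*$ follows from the second equation of \eqref{eq:EOS}, which also holds at the origin. It vanishes exactly when $L_q'(0)=0$ for all $q$, that is, when $C=0$.
\end{proof}

For finite thresholds and $C>0$, part (c) gives the scaling $w^*=\Theta\bigl((\lambda_h/\lambda_w)^{1/4}\bigr)$ of \citet{ma2025}. For an even, strictly log-concave $p$, as in the logit and probit models, it gives their midpoint rule $\zeta_q=(b_{q-1}+b_q)/2$.

\section{Discussion}
\paragraph{Perspectives.}
The proof of Theorem~\ref{thm:ONC} uses stationarity in the features alone. It therefore remains valid under any penalty on the classifier. It also applies when the thresholds are learned, at any stationary point whose thresholds are strictly ordered.

Removing the monotonicity assumption from the phase transition is necessary if the statement is to cover the usual models. Indeed, take finite thresholds with $C>0$, and fix $\lambda_w$. By Theorem~\ref{thm:EOS}, the norm $w^*$ tends to zero as $\lambda_h\to0$, is positive for $0<\lambda_h<C/\lambda_w$, and is zero for $\lambda_h>C/\lambda_w$. It is thus not monotone in $\lambda_h$.

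\paragraph{Limitations.}
The provisos in Theorem~\ref{thm:EOS} cannot simply be dropped. If $b_0=-\infty$ and $Q\ge2$, then $L_1'$ is positive and nondecreasing. The convergence $L_1'(z_1^*)\to0$ then forces $z_1^*\to-\infty$, and $(\lambda_w/\lambda_h)^{1/4}w^*$ diverges. As for uniqueness on the phase boundary, take $p(x)=e^{-|x|}/2$ and the thresholds $(-\infty,-1,1,\infty)$. Here $L_1$ and $L_3$ are affine on $[-1,1]$ and $L_2'(0)=0$. The remainder in \eqref{eq:test} vanishes for $t^2\le\lambda_h$, so a whole segment of minimizers appears at $\lambda_h\lambda_w=C$.

We do not address whether a stationary point exists when the thresholds are learned, or how closely a trained network follows the UFM.

\paragraph{Conclusion.}
The ONC theorem follows from the interval exchange \eqref{eq:halves} and the two-point comparison \eqref{eq:compare}. The same monotonicity of the slope of the loss determines the phase boundary and the limit of vanishing regularization.

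\end{document}
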